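\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\MUS}{\mathit{MUSes}}
\newcommand{\MSS}{\mathit{MSSes}}
\newcommand{\unf}{\mathit{unfree}}
\newcommand{\ID}{I_{\mathcal D}}

\begin{document}
\title{On the Packing of Conflicts:\\ A Simpler Proof that Closed Set Packing is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to measure the inconsistency of a knowledge base is to count the conflicts that can be handled separately. Jabbour, Ma, Raddaoui, Sa\"is and Salhi compute such a measure through the \emph{maximum closed set packing} problem, and prove that this problem is NP-hard. In this paper, we give a simpler proof, which needs no gadget and no auxiliary element. When the vertices and edges of a graph are listed as one family of sets, the closed set packings of that family are exactly the independent sets of the graph. The same observation gives a one-step reduction from satisfiability. We also give short proofs of their product theorem for maximal consistent subsets and of five properties of their measure, and we show that the measure is NP-hard to compute even when all minimal inconsistent subsets are given.
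\end{abstract}

\section{Introduction}\label{sec:intro}

Two inconsistent knowledge bases (KBs) have the same classical consequences, although one may be far easier to repair than the other. Inconsistency measures express this difference by a number. Many of them are defined from the minimal unsatisfiable subsets (MUSes) of a KB. They are assessed by the rational properties they satisfy \cite{HK10} and by their computational cost \cite{TW19}.

Jabbour, Ma, Raddaoui, Sa\"is and Salhi \cite{J14} introduced a measure $\ID$ of this kind, and developed the approach further in \cite{J15,J16}. Its value is the largest number of disjoint MUSes whose union contains no further MUS. Asking the same question of an arbitrary family of sets gives the \emph{maximum closed set packing} problem (MCSP). Two results of \cite{J14} are stated as theorems. We take the NP-hardness of MCSP as the main one. The other describes the maximal consistent subsets of a KB made of independent parts, and we prove it as well.

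We know of two earlier routes to the main theorem. The proof in \cite{J14} starts from set packing, whose hardness Karp derives from that of the clique problem \cite{Karp72}. It adds a new element to every set, so that the closure condition always holds. The second route observes that, for two-element sets, MCSP is the maximum induced matching problem, which is NP-hard \cite{SV82,Cam89}. The shortest proof of that fact known to us is folklore. It attaches a pendant edge to each vertex of a graph, and then converts independent sets to induced matchings and back.

Our proof uses the closure condition in place of these constructions. Consider the path with vertices $1,2,3$, written as the family
\[S=\{\{1\},\{2\},\{3\},\{1,2\},\{2,3\}\}.\]
The set $\{1,2\}$ can never be selected, because closure would then demand $\{1\}$ and disjointness would forbid it. Its only effect is to prevent $\{1\}$ and $\{2\}$ from being selected together. So the family already expresses the independent set problem on the path.

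The paper contains the following:
\begin{itemize}
\item A proof of the main theorem in which the instance is the input graph itself (Theorem~\ref{thm:main}), and a variant that starts directly from satisfiability. We are not aware of an earlier use of this argument for MCSP.
\item Direct proofs of the product theorem and of five properties of $\ID$ (Theorem~\ref{thm:mss} and Proposition~\ref{prop:props}). These rest on a standard componentwise argument, for which we claim no novelty.
\item A transfer of hardness to KBs given together with their MUSes (Proposition~\ref{prop:kb}), by means of the folklore pendant construction.
\end{itemize}
No result of \cite{J14} is assumed.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:dec} and~\ref{sec:measure} treat the product theorem and the measure. Section~\ref{sec:comp} deals with complexity, and Section~\ref{sec:concl} concludes. The whole proof of the main theorem is in Section~\ref{sec:csp}, which can be read on its own.

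\section{Preliminaries}\label{sec:prelim}

A KB is a finite set of propositional formulae. We write $\oplus$ for a union of pairwise disjoint sets.

\begin{definition}[MUS and MSS]
For a KB $K$, $\MUS(K)$ is the set of its inclusion-minimal inconsistent subsets, and $\MSS(K)$ is the set of its inclusion-maximal consistent subsets.
\end{definition}

The union of the MUSes of $K$ is denoted $\unf(K)$, and the other formulae of $K$ are \emph{free} in $K$. Every MUS is nonempty, and a KB is consistent iff it has no MUS. Being minimal inconsistent does not depend on the surrounding base, so
\begin{equation}\label{eq:restrict}
\MUS(X)=\{M\in\MUS(K)\mid M\subseteq X\}\qquad\text{for all }X\subseteq K.
\end{equation}

An inconsistency measure $I$ maps KBs to nonnegative numbers. We consider the following properties.

\begin{definition}[\cite{HK10}]
For all KBs $K,K'$ and formulae $\alpha$:
\begin{itemize}
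\item[(1)] Consistency: $I$ vanishes exactly on the consistent KBs.
\item[(2)] Monotony: $K\subseteq K'$ implies $I(K)\le I(K')$.
\item[(3)] Free Formula Independence: $I(K\cup\{\alpha\})=I(K)$ when $\alpha$ is free in $K\cup\{\alpha\}$.
\item[(4)] MinInc: $I$ takes the value $1$ on every MUS.
\end{itemize}
\end{definition}

\section{Independent Decomposability Property}\label{sec:dec}

Jabbour et al.\ add a fifth property, which asks for additivity over parts whose conflicts do not interact.

\begin{definition}[Independent Decomposability \cite{J14}]\label{def:ind}
A measure $I$ has this property if $I(K)=\sum_i I(K_i)$ whenever $K=K_1\cup\dots\cup K_n$, $\MUS(K)=\bigoplus_i\MUS(K_i)$, and the sets $\unf(K_i)$ are pairwise disjoint.
\end{definition}

Suppose that $K=\bigoplus_i K_i$ and that each MUS of $K$ lies within some $K_i$. Then (\ref{eq:restrict}) gives
\begin{equation}\label{eq:split}
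\MUS(X)=\bigoplus_i\MUS(X\cap K_i)\qquad\text{for all }X\subseteq K.
\end{equation}
This identity replaces the induction in the original proof of the next theorem.

\begin{theorem}[{\cite[Theorem 3]{J14}}]\label{thm:mss}
Let $K=K_1\oplus\dots\oplus K_n$ satisfy $\MUS(K)=\bigoplus_i\MUS(K_i)$. The MSSes of $K$ are exactly the sets $M_1\cup\dots\cup M_n$ with $M_i\in\MSS(K_i)$ for all $i$.
\end{theorem}

\begin{proof}
Each $M\subseteq K$ is uniquely a union of sets $M_i\subseteq K_i$. By (\ref{eq:split}), $M$ is consistent iff every $M_i$ is. Adding a formula of $K_i$ to $M$ changes only $M_i$. Hence a consistent $M$ is maximal in $K$ iff every $M_i$ is maximal in $K_i$.
\end{proof}

In particular, $|\MSS(K)|=\prod_i|\MSS(K_i)|$ under these hypotheses. The argument is the usual one for the maximal independent sets of a disconnected graph. For the use of decompositions in MSS enumeration, see \cite{Ben21}.

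\section{The Distribution-based Inconsistency Measure}\label{sec:measure}

We now recall the measure and relate it to disjoint families of MUSes.

\begin{definition}[\cite{J14}]
A \emph{partial MUS-decomposition} of $K$ is a family of $n\ge0$ pairwise disjoint inconsistent subsets $K_1,\dots,K_n$ of $K$ with $\MUS(\bigcup_iK_i)=\bigoplus_i\MUS(K_i)$. The largest possible $n$ is denoted $\ID(K)$.
\end{definition}

Call a KB \emph{sparse} if its MUSes are pairwise disjoint. The following lemma restates the description of $\ID$ by disjoint MUSes given in \cite{J14}.

\begin{lemma}\label{lem:sparse}
$\ID(K)=\max\{|\MUS(X)| : X\subseteq K,\ X\text{ sparse}\}$.
\end{lemma}

\begin{proof}
By (\ref{eq:restrict}), the MUSes of a sparse $X\subseteq K$ form a partial MUS-decomposition of $K$. Conversely, given a partial MUS-decomposition $K_1,\dots,K_n$, choose $M_i\in\MUS(K_i)$ and put $X=\bigcup_iM_i$. Any MUS of $X$ lies in some $K_i$, hence in $X\cap K_i=M_i$, and so equals $M_i$. Thus $X$ is sparse and has $n$ MUSes.
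\end{proof}

\begin{proposition}[{\cite[Proposition 11]{J14}}]\label{prop:props}
The four properties of Section~\ref{sec:prelim} and Independent Decomposability all hold for $\ID$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:sparse} throughout.

\emph{Consistency and MinInc}: A MUS is sparse and has exactly one MUS, while a consistent set has none.

\emph{Monotony}: Enlarging $K$ enlarges the range of the maximum.

\emph{Free Formula Independence}: Deleting from $X\subseteq K$ formulae that are free in $K$ leaves $\MUS(X)$ unchanged. This also shows that $\ID(K)=\ID(\unf(K))$.

\emph{Independent Decomposability}: In Definition~\ref{def:ind} we have $\unf(K)=\bigoplus_i\unf(K_i)$. Replace each base by its unfree part, so that (\ref{eq:split}) applies. Then $X\subseteq K$ is sparse iff every $X\cap K_i$ is, and the numbers of MUSes add up. The sets $X\cap K_i$ can be chosen independently, so the maxima add up too.
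\end{proof}

\section{Computation of $\ID(K)$}\label{sec:comp}

This section proves the main theorem, first from the independent set problem and then, as an alternative, from satisfiability. It ends by returning to knowledge bases.

\subsection{Closed Set Packing}\label{sec:csp}

Let $S$ be a family of subsets of a finite universe $U$.

\begin{definition}[Closed Set Packing \cite{J14}]
A subfamily $P\subseteq S$ is a \emph{set packing} if its members are pairwise disjoint. It is \emph{closed} if every member of $S$ contained in $\bigcup P$ belongs to $P$. Given $(U,S)$, the problem MCSP asks for a closed set packing of maximum cardinality.
\end{definition}

Graphs are finite and simple, and an edge is a set of two vertices. A set of vertices is \emph{independent} if it contains no edge. We use one classical fact: given a graph and an integer $k$, deciding whether there is an independent set of size at least $k$ is NP-complete. This is Karp's clique problem \cite{Karp72} in the complement graph.

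\begin{theorem}\label{thm:main}
The problem MCSP is NP-hard, even if every member of $S$ has at most two elements.
\end{theorem}

\begin{proof}
Given a graph $(V,E)$, take $U=V$ and
\[S=\{\{v\}\mid v\in V\}\cup E.\]
A closed set packing contains no edge $\{u,v\}$, since by closure it would also contain $\{u\}$, which overlaps that edge. A family of singletons $\{\{v\}\mid v\in X\}$ is always a set packing, and it is closed iff $X$ contains no edge. So the closed set packings of size $k$ are exactly the independent sets of size $k$, written as families of singletons.
\end{proof}

Both earlier routes are already short, so we state the gain precisely. Compared with \cite{J14}, the proof drops the padding of the sets, and also the reduction from clique to set packing on which that padding relies. Compared with the route through induced matchings, it drops the pendant vertices and the conversion of solutions: the two problems now have the same feasible solutions.

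\subsection{MCSP Formulation of Satisfiability}

The proof above uses only that an edge has at least two elements. Clauses can therefore take the place of edges, and we can start from the NP-completeness of CNF satisfiability \cite{Cook71}. The encoding of assignments is the complement of the one in the textbook reduction of satisfiability to hitting set.

\begin{proof}[Alternative proof that MCSP is NP-hard (with no bound on set sizes)]
Let $\Phi$ be a CNF formula, with clauses viewed as sets of literals. We may assume that every clause has at least two literals: while a clause $C$ is shorter, replace it by $C\cup\{z\}$ and $C\cup\{\neg z\}$ for a new variable $z$. Let $n$ be the number of variables and $U$ the set of the $2n$ literals. Let $S$ consist of all singletons, all pairs $\{x,\neg x\}$, and the clauses of $\Phi$.

As before, a closed set packing contains only singletons, and $\{\{\ell\}\mid\ell\in X\}$ is closed iff $X$ contains no pair $\{x,\neg x\}$ and no clause. The sets $X$ with $|X|\ge n$ and no such pair are exactly the sets of false literals of truth assignments. Such a set contains no clause iff the assignment satisfies $\Phi$. Hence $\Phi$ is satisfiable iff $S$ has a closed set packing of size at least $n$.
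\end{proof}

This single reduction replaces the three that underlie the original proof: from satisfiability to clique, from clique to set packing, and from set packing to MCSP.

\subsection{Knowledge Bases with Given MUSes}

The theorem of \cite{J14} concerns arbitrary families, so Theorem~\ref{thm:main} proves it in full. Our families contain nested sets, however, whereas the padded families of \cite{J14} do not, and neither does any family of MUSes. For completeness, we show hardness for families of MUSes as well. Here we use the folklore pendant construction, realized by explicit formulae.

\begin{proposition}\label{prop:kb}
Computing $\ID(K)$ is NP-hard, even if $\MUS(K)$ is part of the input and every MUS has exactly two formulae.
\end{proposition}

\begin{proof}
Given a graph $(V,E)$, take a variable $a_v$ for each vertex $v$ and put
\[\alpha_v=a_v\wedge\bigwedge_{u:\{u,v\}\in E}\neg a_u,\qquad K=\{\alpha_v,\ \neg a_v\mid v\in V\}.\]
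These formulae are consistent conjunctions of literals, so a set of them is inconsistent iff two of its members contain opposite literals. The MUSes of $K$ are therefore the pairs $\{\alpha_v,\neg a_v\}$ for $v\in V$ and $\{\alpha_u,\alpha_v\}$ for $\{u,v\}\in E$. Both $K$ and this list are computable in polynomial time.

If $W\subseteq V$ is independent, then $\{\alpha_v,\neg a_v\mid v\in W\}$ is sparse and has $|W|$ MUSes. Conversely, let $X\subseteq K$ be sparse, and choose one formula $\alpha_v$ in each MUS of $X$. The chosen vertices are distinct. If two of them, $u$ and $v$, were adjacent, then $\{\alpha_u,\alpha_v\}$ would be a MUS of $X$ meeting two different MUSes of $X$, contradicting sparseness. By Lemma~\ref{lem:sparse}, $\ID(K)$ is the maximum size of an independent set.
\end{proof}

\begin{example}
For the path of Section~\ref{sec:intro}, the largest closed set packing of $S$ is $\{\{1\},\{3\}\}$. The corresponding KB is
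\[K=\{a_1\wedge\neg a_2,\ \ a_2\wedge\neg a_1\wedge\neg a_3,\ \ a_3\wedge\neg a_2,\ \ \neg a_1,\ \neg a_2,\ \neg a_3\}.\]
It has $\ID(K)=2$, attained by $\{a_1\wedge\neg a_2,\neg a_1\}$ and $\{a_3\wedge\neg a_2,\neg a_3\}$.
\end{example}

\section{Conclusion}\label{sec:concl}

Once all singletons belong to a family, its larger members cannot be selected in a closed set packing and act only as forbidden sets. The independent set problem is thus a special case of MCSP, which proves the hardness theorem of Jabbour et al.\ without any auxiliary construction. Their product theorem and the additivity of $\ID$ both come from the identity (\ref{eq:split}). We have not addressed the exact complexity of $\ID$ when only the formulae are given.

\end{document}
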